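# Growth Relations in Linear Semi-infinite and Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

In a consistent dual pair of linear programs, a slack variable is bounded exactly when its dual variable is not. This alternative fails for semidefinite programs, and we determine what replaces it. Suppose that the matrix size is $m\ge2$, the primal is consistent and the dual is strictly feasible. Over the solutions within $g$ of the optimal value, the supremum of a nonzero slack variable has order $g^\alpha$ as $g\to\infty$, and that of its dual variable has order $g^{1-\alpha}$. A law of the same kind holds as $g\to0$. The possible $\alpha$ are exactly the fractions in $[0,1]$ with denominator at most $2^{m-2}$, and we characterize the exponents that can occur together. As consequences, the central path of a strictly feasible pair is analytic in $\mu^{1/q}$ at $\mu=0$ for some $q\le2^{m-2}$, a sharp bound, and for a fraction $0<\alpha<1$ with denominator $q$ the smallest semidefinite representation of $0\le z\le u^\alpha$ has size $\lceil\log_2q\rceil+2$.

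## 1. INTRODUCTION

The objects of this paper are the linear semi-infinite program

$$\operatorname{Inf}\ c'x\quad\text{s.t. } a_t'x\ge b_t,\qquad t\in T,\qquad x\in\mathbb R^n,\tag{P}$$

and its dual in the sense of Haar,

$$\operatorname{Sup}\ \sum_{t\in T}\lambda_tb_t\quad\text{s.t. }\sum_{t\in T}\lambda_ta_t=c,\qquad\lambda\in\mathbb R_+^{(T)}.\tag{D}$$

Here $\mathbb R_+^{(T)}$ consists of the nonnegative functions on $T$ with finite support. We write $F$ and $\Lambda$ for the feasible sets, $v(\mathrm P)$ and $v(\mathrm D)$ for the values, $F^*$ for the optimal set of (P), and $M$ for the convex cone generated by the $a_t$. The *slack variable* of the index $t$ is $s_t(x)=a_t'x-b_t$, and $\lambda_t$ is its *dual variable*.

For finite $T$ and consistent problems, Clark [6] proved that one of $F$ and $\Lambda$ is unbounded. Williams [22, 23] showed that, for each $t$, exactly one of $s_t$ and $\lambda_t$ is bounded. Following work of Eckhardt [9], Goberna [12, Theorem 3.1] extended this alternative to arbitrary $T$, provided that $M$ is closed.

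When $M$ is not closed, both variables may be unbounded, and it becomes necessary to compare their rates of growth. For $g>0$, and when the value concerned is finite, put

$$F(g)=\{x\in F: c'x\le v(\mathrm P)+g\},\qquad \Lambda(g)=\Big\{\lambda\in\Lambda:\sum_t\lambda_tb_t\ge v(\mathrm D)-g\Big\},$$

$$p_t(g)=\sup_{x\in F(g)}s_t(x),\qquad d_t(g)=\sup_{\lambda\in\Lambda(g)}\lambda_t .$$

Section 2 shows that $g/p_t(g)\le d_t(g)\le2g/p_t(g)$ whenever $F\ne\varnothing$ and $c$ lies in the relative interior of $M$. For finite $T$ this relation appears in Allamigeon, Dadush, Loho, Natura and Végh [1]; see also Freund [11]. In general $p_t(g)$ can be any power $g^\alpha$ with $0<\alpha<1$. Our main results show that there is much less freedom in semidefinite programming, although $M$ need not be closed there either.

We call (P) *semidefinite of size $m$* if $T$ is the unit sphere of $\mathbb R^m$ and

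$$s_t(x)=t'S(x)t,\qquad S(x)=x_1A_1+\dots+x_nA_n-B,$$

with real symmetric matrices $A_i$, $B$. Then $F=\{x:S(x)\succeq0\}$. Through $Z=\sum\lambda_t\,tt'$, problem (D) becomes the usual dual, which maximizes $\langle B,Z\rangle$ subject to $\langle A_i,Z\rangle=c_i$ and $Z\succeq0$. Either problem is *strictly feasible* if its matrix can be taken positive definite. For (D) this is equivalent to $c\in\operatorname{ri}M$.

A finite set or tuple of numbers in $[0,1]$ is *mediated* if each of its members other than $0$ and $1$ is the midpoint of two unequal members. The notion is due to Reznick [17]. We prove the following.

(a) In a semidefinite program with finite value, the functions $p_t$ that are finite obey one power law, uniformly in $t$, as $g\to\infty$, and another as $g\to0$. In both cases the tuple of exponents is mediated (Theorem 3.2).

(b) Every mediated $m$-tuple occurs in a program of size $m$. The individual exponents that occur in size $m\ge2$ are the fractions in $[0,1]$ with denominator at most $2^{m-2}$. With $n$ variables and unrestricted size, they are those with denominator at most $2^{n-1}$ (Theorems 4.2 and 4.3).

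(c) For a fraction $0<\alpha<1$ with denominator $q$, the smallest semidefinite representation of
$$C_\alpha=\{(u,z):u\ge0,\ 0\le z\le u^\alpha\}$$
has size $\lceil\log_2q\rceil+2$ (Theorem 4.3).

(d) For a strictly feasible pair of size $m\ge2$, the least $q$ such that the central path is analytic in $\mu^{1/q}$ at $\mu=0$ is the common denominator of the exponents for $g\to0$. Its possible values are exactly $1,2,\dots,2^{m-2}$ (Theorem 5.1 and its corollary).

As far as we know, the earlier results on these exponents are estimates or special cases. Sturm's error bound [19], and the results of [16, 18], give inequalities in terms of the singularity degree. Under strict complementarity, the eigenvalues on the central path have order $1$ or $\mu$ [14] and the path is analytic [13]. A class of problems with analyticity in $\mu^{1/2}$ is treated in [7]. For general strictly feasible pairs, Basu and Mohammad-Nezhad obtained the bound $2^{O(m^4)}$ for the integer in (d) [4], and the convergence rate $\mu^{1/\gamma}$ with $\gamma=2^{O(m^2)}$ [3].

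Concerning (c), Wang [21] found the optimum among representations built from inequalities $y_i^2\le y_jy_k$. For arbitrary semidefinite representations, algebraic degree gives lower bounds of order $\sqrt{\log q}$ [10]. Midpoint relations also govern *generic* spectrahedra over Puiseux series [2]. No genericity is assumed here.

We use $\operatorname{cl}$, $\operatorname{int}$, $\operatorname{ri}$ and $\operatorname{aff}$ for closure, interior, relative interior and affine hull, and $\langle S,Z\rangle=\operatorname{tr}SZ$. The relation $f\asymp h$ means that $K^{-1}h\le f\le Kh$ for a constant $K$, which may depend on the program. Fractions are in lowest terms, and common denominators are least ones.

The proofs rely on three known theorems.

THEOREM 1.1. *Let $F\ne\varnothing$.*

(I) *If $v(\mathrm P)$ is finite, then $c\in\operatorname{cl}M$.*

(II) *If $c\in\operatorname{ri}M$, then $F^*\ne\varnothing$ and $v(\mathrm P)=v(\mathrm D)$.*

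(III) *If $F^*$ is nonempty and bounded, then $c\in\operatorname{int}M$.*

These statements are contained in [12, Theorems 1.1, 1.4 and 4.1].

THEOREM 1.2. *Let* (P) *be semidefinite and strictly feasible.*

(I) *If $v(\mathrm P)$ is finite, then* (D) *is solvable and $v(\mathrm D)=v(\mathrm P)$.*

(II) *If* (D) *is also strictly feasible, then for each $\mu>0$ there is exactly one pair of positive definite matrices $S_\mu,Z_\mu$ such that $S_\mu=S(x)$ for some $x$, $Z_\mu$ is dual feasible, and $S_\mu Z_\mu=\mu I$.*

Proofs can be found in [8, Chaps. 2 and 3]. The curve in (II) is the *central path*.

THEOREM 1.3. (I) *Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.*

(II) *A semialgebraic function $f:[1,\infty)\to\mathbb R$ is given, for large $g$, by a convergent Puiseux series $\sum_{j\ge j_0}f_jg^{-j/N}$. In particular, $f$ has a limit if it is bounded. If $f>0$, then $f(g)/g^\gamma$ has a finite positive limit for some rational $\gamma$.*

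(See [5, 20].)

## 2. RECIPROCITY OF PRIMAL AND DUAL VARIABLES

In this section $T$ and the coefficients are arbitrary. We set $g/0=+\infty$.

THEOREM 2.1. *Let $F\ne\varnothing$ and $c\in\operatorname{ri}M$. For all $t\in T$ and $0<g\le h$,*

$$p_t(g)\le p_t(h)\le\frac hg\,p_t(g)<\infty\tag{2.1}$$

*and*

$$\frac g{p_t(g)}\le d_t(g)\le\frac{2g}{p_t(g)}.\tag{2.2}$$

*Proof.* Let $v$ be the common value and let $x^*\in F^*$ (Theorem 1.1). If $x\in F(h)$, then $x^*+(g/h)(x-x^*)$ belongs to $F(g)$, and its slack is at least $(g/h)s_t(x)$. This gives (2.1), apart from finiteness.

For $x\in F$ and $\lambda\in\Lambda$ we have

$$\lambda_ts_t(x)\le\sum_{u\in T}\lambda_us_u(x)=c'x-\sum_{u\in T}\lambda_ub_u.\tag{2.3}$$

Since $c-\varepsilon a_t\in M$ for small $\varepsilon>0$, some $\lambda\in\Lambda$ has $\lambda_t>0$. Hence $p_t(g)<\infty$. On $F(g)\times\Lambda(g)$ the right side of (2.3) is at most $2g$, which gives the upper bound in (2.2).

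Now put $p=p_t(g)$ and take $\rho>0$ with $\rho p<g$. We claim that

$$c'x-\rho s_t(x)\ge v-\rho p\qquad\text{for all }x\in F.\tag{2.4}$$

This is clear on $F(g)$. If $c'x=v+h$ with $h>g$, then $\rho s_t(x)\le\rho ph/g\le h$ by (2.1), and (2.4) holds again.

By Theorem 1.1(I), $c-\rho a_t\in\operatorname{cl}M$. The admissible $\rho$ form an open interval and $c\in\operatorname{ri}M$, so in fact $c-\rho a_t\in\operatorname{ri}M$. By (2.4), the primal value for this cost vector exceeds $v-g-\rho b_t$. Theorem 1.1(II) therefore provides $\gamma\in\mathbb R_+^{(T)}$ with

$$\sum_u\gamma_ua_u=c-\rho a_t,\qquad\sum_u\gamma_ub_u\ge v-g-\rho b_t .$$

Adding $\rho$ to $\gamma_t$ produces an element of $\Lambda(g)$. Thus $d_t(g)\ge\rho$. □

COROLLARY 2.1.1. *Under the same assumptions, $s_t$ is bounded on $F$ if, and only if, $\liminf_{g\to\infty}d_t(g)/g>0$. Likewise, $\lambda_t$ is bounded on $\Lambda$ if, and only if, $\liminf_{g\to\infty}p_t(g)/g>0$. In particular, they are not both bounded.*

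*Remarks.*

(1) Both variables can be unbounded, with any real exponent between $0$ and $1$.

EXAMPLE 2.1. For $0<\alpha<1$, consider

$$\operatorname{Inf}\ u\quad\text{s.t. } z\ge0,\qquad\alpha\tau^{\alpha-1}u-z\ge-(1-\alpha)\tau^\alpha,\quad\tau>0.$$

Here $F=C_\alpha$ and $F^*=\{0\}$, so $c\in\operatorname{int}M$. The constraint $z\ge0$ has $p(g)=g^\alpha$, and hence $d(g)\asymp g^{1-\alpha}$. Thus the implication (III) → (II) of [12, Theorem 3.1] can fail when $M$ is not closed, contrary to the first remark in Section 3 of that paper.

(2) If $c\notin\operatorname{ri}M$, both variables can be bounded [12, Example 3.1].

## 3. POWER LAWS IN SEMIDEFINITE PROGRAMS

Throughout this section $J$ denotes one of the intervals $[1,\infty)$ and $(0,1]$. The first step is to show that a slowly varying semialgebraic family of norms is diagonal, up to constants, in a basis independent of the parameter.

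LEMMA 3.1. *Let $N_g$, $g\in J$, be norms on $\mathbb R^m$ such that $(g,u)\mapsto N_g(u)$ is semialgebraic. Suppose that there is $K$ with $K^{-1}N_g\le N_h\le KN_g$ whenever $g,h\in J$ and $g\le h\le2g$. Then there are an orthonormal basis $e_1,\dots,e_m$ and rational numbers $\gamma_1,\dots,\gamma_m$ such that*

$$N_g(u)\asymp\max_i g^{\gamma_i}|e_i'u|$$

*uniformly in $g\in J$ and $u\in\mathbb R^m$.*

*Proof.* Replacing $g$ by $1/g$ if necessary, we take $J=[1,\infty)$. For each $u\ne0$, Theorem 1.3 gives a rational $\gamma(u)$ such that $N_g(u)/g^{\gamma(u)}$ has a finite positive limit. By the triangle inequality, the sets $\{0\}\cup\{u\ne0:\gamma(u)\le\gamma\}$ form a chain of subspaces. Choose an orthonormal basis that contains a basis of each of them, and put

$$\gamma_i=\gamma(e_i),\qquad |u|_g=\max_ig^{\gamma_i}|e_i'u|.$$

Then $\gamma(u)=\max\{\gamma_i:e_i'u\ne0\}$. Consequently,

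$$N_g(u)/|u|_g\ \text{ has a finite positive limit for each fixed }u\ne0.\tag{3.1}$$

Expanding $u$ in the basis gives $N_g(u)\le K_1|u|_g$ for all $u$ and $g$, with a constant $K_1$.

Suppose that the reverse estimate fails. The function $\min\{N_g(u):|u|_g=1\}$ is semialgebraic and is bounded away from zero on bounded intervals, so it tends to $0$. Choose a semialgebraic minimizer $u(g)$, and truncate its Puiseux series so late that the remainder tends to $0$ in the norm $|\cdot|_g$. We obtain a finite sum

$$\tilde u(g)=\sum_{j=1}^lg^{r_j}u^j,$$

with distinct $r_j$ and fixed vectors $u^j\ne0$, such that $|\tilde u(g)|_g\to1$ and $N_g(\tilde u(g))\to0$.

For $i=0,\dots,l-1$, the hypothesis yields

$$N_g\Big(\sum_j(2^{r_j})^i\,g^{r_j}u^j\Big)=N_g(\tilde u(2^ig))\le K^iN_{2^ig}(\tilde u(2^ig))\to0 .$$

The Vandermonde matrix $((2^{r_j})^i)$ is invertible and does not depend on $g$. Therefore $N_g(g^{r_j}u^j)\to0$ for each $j$. By (3.1), also $|g^{r_j}u^j|_g\to0$. Summing over $j$ gives $|\tilde u(g)|_g\to0$, a contradiction. □

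For a semidefinite program we define $p_t(g)=\sup_{x\in F(g)}t'S(x)t$ for all $t\in\mathbb R^m$.

THEOREM 3.2. *Let* (P) *be semidefinite of size $m$, with $n$ variables and finite value. Then there are a subspace $V\subset\mathbb R^m$, orthonormal vectors $e_1,\dots,e_r\in V$ and rational numbers $\alpha_1,\dots,\alpha_r\in[0,1]$ with the following properties.*

(I) *$p_t\equiv+\infty$ for $t\notin V$ and, uniformly in $t\in V$ and $g\in J$,*

$$p_t(g)\asymp\sum_{i=1}^rg^{\alpha_i}(e_i't)^2.\tag{3.2}$$

(II) *The tuple $(\alpha_1,\dots,\alpha_r)$ is mediated.*

(III) *If the tuple takes $k\ge1$ different values in $(0,1)$, then $k\le\min\{m-2,n-1\}$.*

*Proof.* We first reduce to a strictly feasible pair, and then prove (I), (II) and (III) in turn. The reduction is by induction on $m$, the case $m=0$ being empty. It never increases $n$.

Suppose that (P) is not strictly feasible. Let $V_0$ be the common kernel of the matrices $S(x)$, $x\in F$. A suitable average of finitely many of them has kernel $V_0$, so $V_0\ne\{0\}$. Every $S(x)$ with $x\in\operatorname{aff}F$ vanishes on $V_0$. Restrict $x$ to $\operatorname{aff}F$ and the quadratic form $S(x)$ to $V_0^\perp$. The resulting program is smaller, is strictly feasible and has the same feasible set. Since $p_t$ depends only on the projection of $t$ onto $V_0^\perp$, the induction hypothesis gives the result.

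Suppose next that (P) is strictly feasible but $c\notin\operatorname{ri}M$. As $c\in\operatorname{cl}M$, a proper supporting hyperplane at $c$ gives $y$ with

$$c'y=0,\qquad R=\sum_iy_iA_i\succeq0,\qquad R\ne0.$$

Moving along $y$ shows that $p_t\equiv+\infty$ for $t\notin\ker R$. Let $(\hat{\mathrm P})$ be the relaxation which only requires $S(x)$ to be positive semidefinite on $\ker R$. If $x$ is strictly feasible for $(\hat{\mathrm P})$, then $S(x)+\theta R\succ0$ for large $\theta$, by Schur complements. The point $x+\theta y\in F$ has the same cost as $x$, and the same slacks for $t\in\ker R$. The strictly feasible points of $(\hat{\mathrm P})$ are dense in its feasible set, so $v(\hat{\mathrm P})=v(\mathrm P)$. They are also dense in each level set with $g>0$, so the two programs have the same $p_t$ for $t\in\ker R$. The induction hypothesis applies to $(\hat{\mathrm P})$.

From now on both problems are strictly feasible, with value $v$.

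(I) Write $S_\mu=S(x_\mu)$. Since $c'x_\mu-\langle B,Z_\mu\rangle=m\mu$, we have $x_\mu\in F(m\mu)$ and $\langle B,Z_\mu\rangle\ge v-m\mu$. For $x\in F(g)$ it follows that

$$g\operatorname{tr}\big(S_g^{-1}S(x)\big)=\langle S(x),Z_g\rangle=c'x-\langle B,Z_g\rangle\le(m+1)g .$$

Hence

$$0\preceq S(x)\preceq(m+1)S_g\qquad\text{for }x\in F(g).\tag{3.3}$$

Together with (2.1) and $x_g\in F(mg)$, this gives

$$m^{-1}\,t'S_gt\le p_t(g)\le(m+1)\,t'S_gt .$$

By (2.1) again, the norms $N_g(t)=(t'S_gt)^{1/2}$ satisfy the hypotheses of Lemma 3.1. We obtain (3.2) with $V=\mathbb R^m$, $r=m$ and $\alpha_i=2\gamma_i$. Applying (2.1) to $t=e_i$ shows that $0\le\alpha_i\le1$.

(II) Write all matrices in the basis $e_1,\dots,e_m$ and put $E_\mu=\operatorname{diag}(\mu^{\alpha_i/2})$. Define $Y_\mu$ by

$$S_\mu=E_\mu Y_\mu E_\mu,\qquad\text{so that}\qquad Z_\mu=\mu E_\mu^{-1}Y_\mu^{-1}E_\mu^{-1}.\tag{3.4}$$

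Limits will be taken as $\mu\to\infty$ if $J=[1,\infty)$, and as $\mu\to0$ otherwise. By the proof of (I), the eigenvalues of $Y_\mu$, $\mu\in J$, lie between two positive constants. Its entries are semialgebraic. Hence $Y_\mu$ converges to a matrix $Y\succ0$.

For fixed $\sigma,\tau>0$, (3.4) gives

$$\frac1\mu\langle S_{\sigma\mu},Z_{\tau\mu}\rangle=\tau\sum_{i,j}\Big(\frac\sigma\tau\Big)^{(\alpha_i+\alpha_j)/2}(Y_{\sigma\mu})_{ij}(Y_{\tau\mu}^{-1})_{ij}\ \longrightarrow\ \sum_wG_w\,\sigma^w\tau^{1-w},$$

where

$$G_w=\sum_{\alpha_i+\alpha_j=2w}Y_{ij}(Y^{-1})_{ij}.$$

The matrix $S_{\sigma\mu}-S_\mu$ lies in the span of the $A_i$, while $Z_{\tau\mu}-Z_\mu$ is orthogonal to that span. Dividing their inner product by $\mu$ and passing to the limit, we get

$$\sum_wG_w(\sigma^w-1)(\tau^{1-w}-1)=0\qquad\text{for all }\sigma,\tau>0 .$$

The functions $\sigma^w-1$, $w\ne0$, are linearly independent. Therefore

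$$G_w=0\qquad\text{for }0<w<1.\tag{3.5}$$

Suppose that a member $w\in(0,1)$ of the tuple is not the midpoint of two unequal members. Then $\alpha_i+\alpha_j=2w$ forces $\alpha_i=\alpha_j=w$. So $G_w$ is the inner product of the principal submatrices of $Y$ and $Y^{-1}$ indexed by $\{i:\alpha_i=w\}$. Both are positive definite, whence $G_w>0$. This contradicts (3.5).

(III) The least and greatest members of the tuple are not midpoints of unequal members. If $k\ge1$, they must therefore be $0$ and $1$. The tuple thus takes $k+2$ values, and $k+2\le m$. Choose one $e_i$ for each value. The corresponding slacks have the different orders $s_{e_i}(x_\mu)\asymp\mu^{\alpha_i}$, so they are linearly independent affine functions on $\mathbb R^n$. Hence $k+2\le n+1$. □

The dimensions of the subspaces $\{t:p_t(g)=O(g^\alpha)\text{ on }J\}$ determine the tuple up to order. We call its members the *exponents* of (P), *at infinity* or *at zero* according to $J$. Combining Theorems 2.1 and 3.2 gives the semidefinite form of Williams' theorem.

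COROLLARY 3.2.1. *Let* (P) *be semidefinite and consistent, and let* (D) *be strictly feasible. If $s_t$ does not vanish identically on $F$, then*

$$p_t(g)\asymp g^{\alpha(t)},\qquad d_t(g)\asymp g^{1-\alpha(t)}\qquad(g\in J),$$

*with constants depending on $t$. Here $\alpha(t)$ is the largest (at infinity) or the smallest (at zero) of the $\alpha_i$ with $e_i't\ne0$.*

*At infinity, $s_t$ is bounded if, and only if, $\alpha(t)=0$, and $\lambda_t$ is bounded if, and only if, $\alpha(t)=1$. Williams' alternative holds for all indices if, and only if, no exponent at infinity lies in $(0,1)$.*

*Remarks.*

(1) Lemma 3.1 needs the comparison between $N_g$ and $N_{2g}$. Its conclusion fails for $N_g(u)=|u_1-gu_2|+|u_2|$, as the vectors $u=(g,1)$ show.

(2) The reductions at the start of the proof of Theorem 3.2 are the usual steps of facial reduction. The passage from (3.5) to midpoints follows Reznick's argument for sums of squares [17].

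(3) The cancellation (3.5) can already be seen in size 3.

EXAMPLE 3.1.

$$\operatorname{Inf}\ u\quad\text{s.t. }\begin{pmatrix}1&z\\z&u\end{pmatrix}\succeq0,\qquad z\ge0 .$$

The central path is $z=(\mu/2)^{1/2}$, $u=3\mu/2$, and the exponents are $0,1,\frac12$. The two off-diagonal entries contribute $-\frac12$ each to $G_{1/2}$, and the last diagonal entry contributes $1$.

## 4. THE POSSIBLE EXPONENTS

We now show that mediation is the only restriction on the exponents. The arithmetic needed is known (see [21], and [15] for the construction). We include a short proof.

LEMMA 4.1. (I) *A mediated set with $k$ members in $(0,1)$ consists of fractions with common denominator at most $2^k$.*

(II) *A fraction $\alpha\in(0,1)$ with denominator $q$ belongs to a mediated set which has exactly $\lceil\log_2q\rceil$ members in $(0,1)$ and common denominator $q$.*

*Proof.* (I) For each member in $(0,1)$, fix two unequal members of which it is the midpoint. Consider the random walk that moves to each of them with probability $\frac12$ and stops at $0$ or $1$. Let $Q$ be its transition matrix on the $k$ interior members. By always moving upward, the walk can stop within $k$ steps, so $Q$ has spectral radius less than $1$. Thus

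$$\det(I-Q)=\exp\Big(-\sum_{j\ge1}\frac{\operatorname{tr}Q^j}j\Big)\in(0,1].$$

The vector of interior members solves a linear system with integer matrix $2(I-Q)$ and integer right side. Its determinant lies in $(0,2^k]$, and Cramer's rule applies.

(II) Let $k=\lceil\log_2q\rceil$. We maintain three points, not necessarily distinct, with nonnegative integer weights and weighted mean $\alpha$. Initially the points are $0,1,\alpha$, with weights $q(1-\alpha)$, $q\alpha$, $2^k-q$.

While the total weight exceeds $1$, either no weight is odd or exactly two are. In the second case, let $\omega_1\le\omega_2$ be the odd weights, placed at $u_1,u_2$. Replace $u_1$ by $(u_1+u_2)/2$, and the two weights by $2\omega_1$ and $\omega_2-\omega_1$. This preserves the mean and the total weight. In either case all weights are now even, and we halve them. After $k$ steps the total weight is $1$, and it is placed at $\alpha$.

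Let $\Gamma$ consist of $0$, $1$ and the midpoints that were formed from unequal points. The first step after which all the weight lies at $\alpha$ must form $\alpha$ as such a midpoint. So $\Gamma$ contains $\alpha$, and hence every point used. It is therefore mediated, with at most $k$ interior members. By (I) it has exactly $k$, and its common denominator is a multiple of $q$ not exceeding $2^k<2q$. □

THEOREM 4.2. *For a tuple $(\alpha_1,\dots,\alpha_m)$ in $[0,1]$, the following statements are equivalent:*

(I) *It is mediated.*

(II) *It is the tuple of exponents, at infinity or at zero, of a semidefinite program with finite value.*

(III) *It is the tuple of exponents, both at infinity and at zero, of a strictly feasible pair of size $m$.*

*Proof.* (III) → (II) is immediate, and (II) → (I) is part of Theorem 3.2.

(I) → (III) If every $\alpha_i$ is $0$ or $1$, minimize the trace of the diagonal matrix whose $i$th entry is $1$ or $x$, respectively.

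Otherwise the set $\Gamma$ of values contains $0$ and $1$. Introduce one variable $y_w$ for each nonzero number $w=(\alpha+\beta)/2$ with $\alpha,\beta\in\Gamma$, and put $y_0=1$. Let $S(y)$ be block diagonal, formed by

$$H(y)=\big(y_{(\alpha+\beta)/2}\big)_{\alpha,\beta\in\Gamma}$$

and one $1\times1$ block $y_\alpha$ for each repetition of a value $\alpha$ in the tuple. After reordering, its diagonal is $y_{\alpha_1},\dots,y_{\alpha_m}$. Consider

$$\operatorname{Inf}\ y_1\quad\text{s.t. }S(y)\succeq0.\tag{4.1}$$

For $g\ge0$ the point $y_w=g^w$ is feasible, since $H(y)$ is then the rank-one matrix generated by $(g^{\alpha/2})_{\alpha\in\Gamma}$. In particular the value is $0$, and it is attained. For $0<g<1$ these vectors span $\mathbb R^\Gamma$. So an average $\bar y$ of finitely many such points is strictly feasible, with $\bar y_1\le1$.

We claim that

$$0\le y_\alpha\le g^\alpha\qquad\text{for }y\in F(g),\ \alpha\in\Gamma.\tag{4.2}$$

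Put $\eta_\alpha=y_\alpha/g^\alpha$, so that $\eta_0=1$ and $\eta_1\le1$. If $\max\eta>1$, let $\alpha$ be the largest member attaining the maximum. Then $\alpha=(\beta+\gamma)/2$ with $\beta<\alpha<\gamma$ in $\Gamma$. The principal submatrix

$$\begin{pmatrix}y_\beta&y_\alpha\\y_\alpha&y_\gamma\end{pmatrix}\tag{4.3}$$

of $H(y)$ gives $\eta_\alpha^2\le\eta_\beta\eta_\gamma<\eta_\alpha^2$, which is absurd.

By (4.2), $F^*$ is bounded, so the dual is strictly feasible (Theorem 1.1). Also by (4.2), $p_t(g)\le m\sum_ig^{\alpha_i}t_i^2$. On the other hand, the point $(g^w\bar y_w)$ lies in $F(g)$ and has matrix $E_gS(\bar y)E_g$, where $E_g=\operatorname{diag}(g^{\alpha_i/2})$. Hence $p_t(g)\asymp\sum_ig^{\alpha_i}t_i^2$ for all $g>0$. □

A closed convex set has a *semidefinite representation of size $m$* if it is the closure of an affine image of the feasible set of a semidefinite program of size $m$. The number of variables is unrestricted.

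THEOREM 4.3. *Let $k\ge0$ be an integer and $\alpha\in[0,1]$. The following statements are equivalent, whether exponents are taken at infinity or at zero:*

(I) *$\alpha$ is a fraction with denominator at most $2^k$.*

(II) *$\alpha$ is an exponent of a semidefinite program of size $k+2$ with finite value.*

(III) *$\alpha$ is an exponent of a semidefinite program in $k+1$ variables with finite value.*

*The programs in* (II) *and* (III) *can be chosen strictly feasible, together with their duals. If $0<\alpha<1$, a further equivalent statement is:*

(IV) *$C_\alpha$ has a semidefinite representation of size $k+2$.*

*Proof.* We show that (I) is equivalent to each of the others. Both (II) → (I) and (III) → (I) follow from Theorem 3.2 and Lemma 4.1(I).

A program can be enlarged by diagonal entries equal to $1$, or by variables that do not occur in it. The case $\alpha\in\{0,1\}$ is therefore settled by minimizing $x$ subject to $\operatorname{diag}(1,x)\succeq0$. From now on $0<\alpha<1$. When (I) holds, $\Gamma$ denotes the set given by Lemma 4.1(II), so that $|\Gamma|\le k+2$.

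(I) → (II) Apply Theorem 4.2 to $\Gamma$.

(I) → (III) In (4.1), keep only the variables $y_\beta$, $\beta\in\Gamma\setminus\{0\}$. As constraints, keep $y_\beta\ge0$ and one block (4.3) for each interior member. The points $y_\beta=g^\beta$ remain feasible, $\bar y$ remains strictly feasible, and the proof of (4.2) is unchanged. So the dual is strictly feasible, and the slack $y_\alpha$ has supremum $g^\alpha$ on $F(g)$.

(I) → (IV) Project $\{y:H(y)\succeq0\}$ onto $(y_1,y_\alpha)$. By (4.2) the image lies in $C_\alpha$. It contains $(g,g^\alpha)$ for all $g\ge0$. Moreover $y_1$ occurs only in one diagonal entry, so it can be increased freely. The image is therefore $C_\alpha$.

(IV) → (I) Let $C_\alpha$ be the closure of $\{(u(x),z(x)):x\in F\}$, with $u$ and $z$ affine. By the first reduction in the proof of Theorem 3.2, we may assume strict feasibility, with size at most $k+2$.

The infimum of $z$ on $F$ is $0$. By Theorem 1.2(I), $z(x)=\langle Z,S(x)\rangle$ for some $Z\succeq0$. Thus $z=\sum_j\lambda_js_{t_j}$, a finite sum with $\lambda_j>0$.

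Now take $u$ as the objective. The image of $F$ is convex, so it contains $\operatorname{int}C_\alpha$. The supremum of $z$ on $F(g)$ is consequently $g^\alpha$, and

$$\max_j\lambda_jp_{t_j}(g)\le g^\alpha\le\sum_j\lambda_jp_{t_j}(g).$$

By (3.2), $\alpha$ is an exponent of this program. Theorem 3.2 and Lemma 4.1(I) give (I). □

*Remarks.*

(1) The exponents need not be dyadic, and they are not independent of each other.

EXAMPLE 4.1. In size 4, if two different exponents lie in $(0,1)$, they form one of the pairs $\{\frac14,\frac12\}$, $\{\frac12,\frac34\}$, $\{\frac13,\frac23\}$. For the last pair, $H(y)$ is the ordinary $4\times4$ Hankel matrix.

(2) A semidefinite program in two variables can only have the exponents $0,\frac12,1$, however large its matrices are. Example 2.1 shows that general semi-infinite programs in two variables obey no such restriction.

## 5. BEHAVIOR NEAR THE OPTIMAL SETS

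In this section (P) and (D) form a strictly feasible semidefinite pair of size $m\ge2$, with $n\ge1$. We denote by $\alpha_1,\dots,\alpha_m$ the exponents at zero and by $q$ their common denominator. We keep the basis and the notation of (3.4), and let $L$ be the span of the $A_i$.

THEOREM 5.1. *For a strictly feasible pair and a positive integer $\rho$, the following statements are equivalent:*

(I) *The curve $\nu\mapsto(S_{\nu^\rho},Z_{\nu^\rho})$, $\nu>0$, extends analytically to $\nu=0$.*

(II) *$q$ divides $\rho$.*

*Proof.* (I) → (II) The $i$th diagonal entry of $S_{\nu^\rho}$ has order $\nu^{\rho\alpha_i}$. So every $\rho\alpha_i$ is an integer.

(II) → (I) It is enough to treat $\rho=q$. For real $\xi\ne0$, put $E(\xi)=\operatorname{diag}(\xi^{q\alpha_i})$. Let $\Pi_\xi$ be the orthogonal projector of the space of symmetric matrices onto $E(\xi)^{-1}LE(\xi)^{-1}$. Its kernel is $E(\xi)L^\perp E(\xi)$. The matrices

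$$U(\xi)=(\mathrm{Id}-\Pi_\xi)\big(E(\xi)^{-1}S(x)E(\xi)^{-1}\big),\qquad W(\xi)=\Pi_\xi\big(\xi^{-2q}E(\xi)ZE(\xi)\big)$$

therefore do not depend on the choice of $x\in\mathbb R^n$, or of $Z$ with $\langle A_i,Z\rangle=c_i$ for all $i$.

The functions $\Pi_\xi$, $U(\xi)$ and $W(\xi)$ are rational in $\xi$, and $\Pi_\xi$ is bounded. For $\xi>0$ and $\mu=\xi^{2q}$, (3.4) gives

$$U(\xi)=(\mathrm{Id}-\Pi_\xi)Y_\mu,\qquad W(\xi)=\Pi_\xi Y_\mu^{-1},$$

and these stay bounded as $\xi\downarrow0$. Hence all three functions are analytic at $\xi=0$, and $\Pi_0$ is an orthogonal projector.

Consider the following equation for a positive definite matrix $X$:

$$(\mathrm{Id}-\Pi_\xi)X-\Pi_\xi X^{-1}=U(\xi)-W(\xi).\tag{5.1}$$

For $\xi\ne0$, split it along the kernel and the range of $\Pi_\xi$. It then says that $E(\xi)XE(\xi)$ has the form $S(x)$, and that $\xi^{2q}$ times its inverse is dual feasible. By Theorem 1.2(II), for either sign of $\xi$, this means that

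$$E(\xi)XE(\xi)=S_{\xi^{2q}}.\tag{5.2}$$

By continuity, $X=Y$ solves (5.1) at $\xi=0$. The derivative of the left side with respect to $X$ at this point is

$$\Delta\mapsto(\mathrm{Id}-\Pi_0)\Delta+\Pi_0(Y^{-1}\Delta Y^{-1}).$$

If it vanishes at $\Delta$, then $\Delta$ lies in the range of $\Pi_0$ and $Y^{-1}\Delta Y^{-1}$ lies in its kernel. So $\langle\Delta,Y^{-1}\Delta Y^{-1}\rangle=0$, and $\Delta=0$. The analytic implicit function theorem gives a positive definite solution $X(\xi)$, analytic near $0$.

By (5.2), for all small $\xi\ne0$,

$$S_{\xi^{2q}}=E(\xi)X(\xi)E(\xi),\qquad Z_{\xi^{2q}}=\xi^{2q}E(\xi)^{-1}X(\xi)^{-1}E(\xi)^{-1}.$$

The right sides are analytic at $0$, because $0\le q\alpha_i+q\alpha_j\le2q$. The left sides are even in $\xi$. Both are therefore analytic functions of $\nu=\xi^2$. □

COROLLARY 5.1.1. *Let $(S_0,Z_0)$ be the limit of the central path of a strictly feasible pair, and let $\delta=m-\operatorname{rank}S_0-\operatorname{rank}Z_0$. Then*

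$$q\le2^{\min\{\delta,\ m-2,\ n-1\}}\qquad\text{and}\qquad\|S_\mu-S_0\|+\|Z_\mu-Z_0\|=O(\mu^{1/q}).$$

*Every $q\in\{1,\dots,2^{m-2}\}$ occurs in a pair of size $m$ for which this order of convergence is exact.*

*Proof.* By (3.4), $\operatorname{rank}S_0$ is the number of exponents equal to $0$, and $\operatorname{rank}Z_0$ is the number equal to $1$. So $\delta$ counts the exponents in $(0,1)$. The bound on $q$ follows from Theorem 3.2 and Lemma 4.1(I), and the rate follows from Theorem 5.1.

For $q\ge2$, apply Lemma 4.1(II) to $\alpha=1/q$. For $q=1$, take the set $\{0,1\}$. Complete the set with zeros to an $m$-tuple and use Theorem 4.2. The resulting pair has common denominator $q$, and one diagonal entry of $S_\mu$ has order $\mu^{1/q}$. □

THEOREM 5.2. *If the pair is strictly feasible and $F^*$ is a single point, then*

$$\operatorname{diam}F(g)\asymp g^w\qquad(0<g\le1),$$

*where $w=(\alpha_i+\alpha_j)/2$ for some $i,j$. In particular, $w$ is a fraction with denominator at most $2^{m-1}$.*

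*Proof.* If $\sum y_iA_i=0$, then $c'y=0$ by dual feasibility, and uniqueness of the optimum gives $y=0$. Distances in $F$ can therefore be measured by $\|S(x)-S(\tilde x)\|$.

Give the entry $(i,j)$ the weight $(\alpha_i+\alpha_j)/2$. Let $w$ be the least weight such that some nonzero $\Delta_0\in L$ has no nonzero entry of weight greater than $w$. A matrix $\Delta\in L$ is then determined by its entries of weight at least $w$. So there is a constant $K$ with

$$\|\Delta\|\le Kg^w\|E_g^{-1}\Delta E_g^{-1}\|\qquad(\Delta\in L,\ 0<g\le1).$$

For $\Delta=S(x)-S(\tilde x)$ with $x,\tilde x\in F(g)$, the last norm is bounded, by (3.3) and (3.4). This proves the upper estimate.

Conversely, $\mu^wE_\mu^{-1}\Delta_0E_\mu^{-1}$ is bounded for $\mu\le1$. Hence $S_\mu\pm\varepsilon\mu^w\Delta_0\succeq0$ for some $\varepsilon>0$ independent of $\mu$. One of the two signs does not increase the cost. So $F(m\mu)$ contains two points whose distance has order $\mu^w$. □

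*Remarks.*

(1) If $\delta=0$, then $q=1$, and Theorem 5.1 reduces to Halická's theorem [13]. Rescaling followed by the implicit function theorem is also the method of [7, 13]. There the orders of the blocks come from the hypotheses, whereas here Theorem 3.2 supplies them for every strictly feasible pair.

(2) The number $w$ in Theorem 5.2 is the best exponent in the error bound $\|x-x^*\|\le K(c'x-v(\mathrm P))^w$ for feasible $x$ near the unique solution $x^*$. Sturm's theorem [19] bounds it from below. Theorem 5.2 confines it to a finite set of fractions depending only on $m$.
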